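# The Centered-Residual Perceptron: Distribution-Free Learning of Softmax Attention and Its Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a softmax attention layer can be learned in polynomial time from noisy examples under an arbitrary input distribution. An attention head is an average under a Plackett–Luce (PL) distribution restricted to an awake set, and we use two ideas that Zhang (2025) applies to such distributions.

Centered residuals give an algorithm, the *Centered-Residual Perceptron (CRP)*. It learns $H$ heads over $N$ items with logit range $B$ from $O((Ne^{2B})^H/\varepsilon^2)$ examples, in time polynomial in that number. It needs no queries and no non-degeneracy conditions. It also learns one-layer attention language models in KL divergence from their own samples.

Rank-induced weights give a matching obstruction. Assuming near-exponential hardness of LPN or of LWE, one head requires time $e^{\Omega(B)}$ when $\ln N\ll B\le(\ln N)^{1.1}$. For every fixed number of heads, the boundary of polynomial-time learnability is therefore $B=\Theta(\log N)$.

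## 1. From Rank-Induced PL Models

### 1.1 Attention as a PL Average

An input $x=(E_1,\dots,E_H)$ lists a nonempty awake set $E_h\subseteq[N]$ for each head. An *attention layer of range $B$* is a function

$$
f(x)=\frac1H\sum_{h=1}^H\frac{\sum_{i\in E_h}e^{s_{h,i}}v_{h,i}}{\sum_{i\in E_h}e^{s_{h,i}}},
\qquad s_{h,i}\in[0,B],\quad v_{h,i}\in\mathbb R^p,\quad \|v_{h,i}\|\le1. \tag{1}
$$

Both the scores and the values are unknown. For the first layer of a transformer, an item is a tuple (query token, query position, key token, key position). Thus (1) allows any embeddings, positional encodings, masks and weight matrices, provided each query's logits span at most $B$.

Labels satisfy $\mathbb E[y\mid x]=\lambda(f(x))$, as in the probabilistic-concept model of Kearns and Schapire (1994). The link $\lambda$ is a known $\Lambda$-Lipschitz gradient of a convex function. Examples are the identity, $\tanh$, and the next-token link $g\mapsto\mathrm{softmax}(\Lambda g)$. The learner may output any efficiently computable predictor.

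### 1.2 Earlier Work on Learning Attention

Edelman et al. (2022) bound the sample complexity of attention, without an efficient algorithm. Existing algorithms restrict the problem:

- Chen and Li (2024) learn multi-head attention from uniform Boolean inputs under non-degeneracy conditions.
- Yau et al. (2024) allow arbitrary distributions but remove the softmax.
- Bhattamishra et al. (2026) and Kim and Kim (2026) let the learner choose its inputs.

These works leave open whether softmax attention is efficiently learnable from random noisy examples under arbitrary distributions.

The scale of interest is $B=\Theta(\log N)$, which a head needs in order to concentrate on one of polynomially many items. Replacing the reciprocal of the normalizer by a polynomial takes degree of order $e^{B/2}$. At this scale, that approach costs $\exp(N^{\Omega(1)})$ time.

### 1.3 Two Properties of Restricted PL Distributions

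Zhang (2025) studies sleeping experts through restricted PL distributions. We take two elementary ideas from that paper and do not use its regret bounds.

First, its update uses residuals centered at the PL mean. Centering a head at an arbitrary guess $g$ instead gives

$$
\sum_{i\in E}e^{s_i}(v_i-g)=\Big(\sum_{i\in E}e^{s_i}\Big)\big(f(E)-g\big). \tag{2}
$$

The left side is linear in the unknowns $(e^{s_i}v_i,e^{s_i})$. The right side is a positive multiple of the prediction error.

Second, geometric weights make a PL average follow the highest-ranked awake item. Zhang takes this equivalence from Bergam, Özcan and Hsu (2022).

### 1.4 Motivation for CRP

These properties suggest the following plan.

- Use (2) to make a perceptron progress, although the squared loss is nonconvex in the scores.
- Multiply the heads' normalizers to handle all heads at once.
- Use rank-induced weights to show that the resulting exponential dependence on $B$ is necessary.

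Clearing denominators is classical in rational fitting (Levy, 1959). Our analysis follows Novikoff (1962). Its treatment of links and kernels follows Kakade et al. (2011) and Goel and Klivans (2019). Choosing a prediction that makes the next update orthogonal to the current state is the principle of defensive forecasting (Vovk, Takemura and Shafer, 2005). Identity (2) lets us apply these tools to an unknown denominator under label noise.

## 2. The Centered-Residual Perceptron (CRP)

### 2.1 Algorithm

Let $\Phi$ map inputs into a Hilbert space, with $0<\|\Phi(x)\|\le1$ and kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. For model (1), take

$$
\Phi(x)=\bigotimes_{h=1}^H\frac{\mathbf 1_{E_h}}{|E_h|},
\qquad k(x,x')=\prod_{h=1}^H\frac{|E_h\cap E'_h|}{|E_h||E'_h|}. \tag{3}
$$

Let $\Pi$ be Euclidean projection onto the cone $\mathcal C=\{(\alpha,\zeta)\in\mathbb R^p\times\mathbb R:\|\alpha\|\le\zeta\}$.

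> **Algorithm 1 (CRP).** For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and compute $o_t=\sum_{i<t}k(x_i,x_t)w_i\in\mathbb R^{p+1}$.
> 2. Set $(\alpha_t,\zeta_t)=\Pi(o_t)$ and $e_t=\Pi(o_t)-o_t$.
> 3. Set $g_t=\alpha_t/\zeta_t$, or $g_t=0$ if $\zeta_t=0$. Predict $\lambda(g_t)$.
> 4. Receive $y_t$. Set $r_t=y_t-\lambda(g_t)$ and $c_t=(r_t,-\langle r_t,g_t\rangle)$.
> 5. Store $w_t=c_t+e_t/k(x_t,x_t)$.

#### Implementation Notes

The projection fixes $\mathcal C$ and sends $-\mathcal C$ to zero. Elsewhere it equals $\frac{\|\alpha\|+\zeta}{2}(\alpha/\|\alpha\|,1)$. There is no step size. A run uses $O(T^2)$ kernel evaluations and $O(pT^2)$ further arithmetic operations.

For batch learning, choose a uniformly random round and output the map $\hat g$ defined by steps 1–3 of that round.

### 2.2 Explicit Error Bounds

Call $f$ an *$R$-ratio* if $\|f(x)\|\le1$ and some linear map $\theta^*$ of Hilbert–Schmidt norm at most $R$ satisfies

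$$
\theta^*\Phi(x)=Z(x)\,(f(x),1),\qquad Z(x)\ge1,\qquad\text{for all }x.
$$

**Theorem 1 (Second-order error bound).** *Let $f$ be an $R$-ratio. The inputs may be chosen adaptively, subject to $\mathbb E[y_t\mid\text{past},x_t]=\lambda(f(x_t))$. Put*

$$
\Delta_t=\langle\lambda(f(x_t))-\lambda(g_t),\,f(x_t)-g_t\rangle,
\qquad V_T=\sum_{t=1}^T\mathbb E\|y_t-\lambda(f(x_t))\|^2 .
$$

*Then $\|\lambda(f(x_t))-\lambda(g_t)\|^2\le\Lambda\Delta_t$, and*

$$
\sum_{t=1}^T\mathbb E\Delta_t\le R\sqrt{2V_T}+2\Lambda R^2 .
$$

*Proof sketch.* Each update is orthogonal to the projected state, so the squared norm of the state grows by at most $2\|r_t\|^2$. Its inner product with $\theta^*$ grows by at least $\Delta_t$ in conditional expectation. Appendix A has the full proof and the proofs of the corollaries.

**Corollary 1 (Attention layers).** *Let $f$ be as in (1), with $\Lambda=1$ and $\|y\|\le1$. For every input distribution and $\varepsilon\in(0,1]$, CRP attains $\mathbb E\|\lambda(\hat g(x))-\lambda(f(x))\|^2\le\varepsilon$ from $\lceil16(Ne^{2B})^H/\varepsilon^2\rceil$ examples.*

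**Corollary 2 (Language models).** *Let $P$ be a distribution on sequences of length $m$ whose next-token law is $\mathrm{softmax}(\Lambda f(\text{prefix}))$, with $f$ as in (1). For $\varepsilon\in(0,1]$, given $\lceil16m^2\Lambda^2(Ne^{2B})^H/\varepsilon^2\rceil$ samples from $P$, CRP returns an autoregressive model $\hat P$ with $\mathbb E\,\mathrm{KL}(P\|\hat P)\le\varepsilon$.*

The dependence on the output logit scale $\Lambda$ is only quadratic. A skip connection counts as one more head, with a singleton awake set.

**Corollary 3 (Continuous tokens).** *Suppose instead that items are vectors $\xi$ in a Euclidean unit ball. Let head $h$ have scores $\langle a_h,\xi\rangle$ and values $U_h\xi$, where $\|a_h\|\le B$ and $\|U_h\|_F\le1$. With a suitable kernel, Corollary 1 holds with $(4e^{6B})^H$ in place of $(Ne^{2B})^H$, independently of dimension and sequence length.*

For self-attention with unit-norm query $x_q$ and key $x_k$, take $\xi=(x_q\otimes x_k,x_k)/\sqrt2$.

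**Remark 1 (Feed-forward blocks).** Let $P$ be a degree-$D$ polynomial map between unit balls, and write $(P(g),1)=\tilde P\,(g,1)^{\otimes D}$ with $\tilde P$ linear. The map $\tilde P(\theta^*)^{\otimes D}$ shows that $P\circ f$ is a $\|\tilde P\|_{\rm op}R^D$-ratio for the kernel $k^D$. Hence Theorem 1 also covers attention followed by a polynomial feed-forward block.

## 3. Computational Lower Bounds

Let $q\le\mathrm{poly}(n)$ be prime. Let $\chi$ be a symmetric distribution on $\mathbb F_q$ whose bias $\beta=\mathbb E_{e\sim\chi}\cos(2\pi e/q)$ is efficiently computable and bounded below by a positive constant. For a secret $s\in\mathbb F_q^n$, a *noisy equation* is a pair $(a,\langle a,s\rangle+e)$ with independent uniform $a$ and $e\sim\chi$.

**Assumption 1.** For some such $(q,\chi)$, no algorithm running in time $2^{n^{0.99}}$ distinguishes noisy equations from uniform pairs with advantage $1/2$ for all large $n$.

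It suffices that this hold for constant-noise learning parity with noise (LPN), or for learning with errors (LWE) with a polynomial modulus and standard Gaussian noise. The best known running times are $2^{O(n/\log n)}$ (Blum, Kalai and Wasserman, 2003) and $2^{O(n)}$, respectively; see Bangachev et al. (2024).

Below, labels are in $\{\pm1\}$ and learners succeed with probability $2/3$. Time bounds also apply to evaluating the hypothesis. The functions $B(N)$ and $H(N)$ are computable in time $\mathrm{poly}(N)$.

**Theorem 2 (The dependence on $B$).** *Assume Assumption 1, and let $B(N)/\ln N\to\infty$. For one scalar head of range $B(N)$, with identity or $\tanh$ link, no distribution-free learner attains mean squared error $1/N$ for all large $N$ in time*

$$
\exp\!\Big(\tfrac1{400}\min\{B(N),(\ln N)^{1.1}\}\Big).
$$

*Proof sketch.* We give successive ranks alternating values and geometric weights. The input distribution makes each stage cancel the low-order label correlations left by earlier stages. A stage uses $O(\ln\gamma)$ of the score range and shrinks the remainder by a factor $\gamma$ on average. The final remainder is therefore $e^{-\Omega(B)}$. We generate all higher-order correlations from noisy equations. A second sampler adjusts the input marginal so that the conditional label mean agrees with a single head. Appendix B has the full proof.

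The cancellation builds on the ODD-MAX-BIT arguments of Beigel (1994) and Thaler (2016), with the quadratic nodes of Špalek (2008). Chen et al. (2020) earlier used label noise to reweight a distribution in a statistical-query lower bound. Splitting equations into blocks through a code follows Jain, Lin and Saha (2024) and Bangachev et al. (2024).

The restriction to boundedly many heads is also necessary. Chen and Li (2024) prove hardness for many heads in their model. Ours uses the noisy $k$-XOR assumption, in the line of Feige (2002) and Alekhnovich (2003).

**Assumption 2.** For every $C$ there are a constant $k$ and a rational $\eta\in(0,1/2)$ with the following property. No polynomial-time algorithm distinguishes $n^C$ random $k$-literal parities of a hidden $n$-bit assignment, each flipped with probability $\eta$, from uniformly labeled tuples with advantage $1/2$.

**Theorem 3 (The dependence on $H$).** *Assume Assumption 2. If $H(N)\to\infty$, $H(N)\le N$ and $B\ge\ln2$, then model (1) with identity link is not learnable in time $\mathrm{poly}(N,1/\varepsilon)$.*

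The proof is in Appendix C.

## 4. Conclusion

A softmax attention layer is distribution-free learnable in polynomial time when $H=O(1)$ and $B=O(\log N)$. Under the stated assumptions, this fails if either $H$ or $B/\log N$ tends to infinity. For fixed $H$ and $\ln N\ll B\le(\ln N)^{1.1}$, the time needed to reach error $1/N$ is $e^{\Theta(B)}$.

Theorem 2 concerns the finite-item model, noisy labels and inverse-polynomial accuracy. We leave open (i) the threshold at constant accuracy, (ii) learning several heads with a hypothesis of the same form, and (iii) stacked attention layers.

## Appendix A: Full Proof of Theorem 1 and Its Corollaries

### A.1 A pathwise inequality

**Lemma 1.** *For every $R$-ratio $f$ and every sequence of examples,*

$$
\sum_t Z(x_t)\langle r_t,f(x_t)-g_t\rangle\le R\Big(2\sum_t\|r_t\|^2\Big)^{1/2}.
$$

*Proof.* Write $\Phi_t=\Phi(x_t)$ and define

$$
\theta_t=\sum_{i<t}w_i\otimes\Phi_i,\qquad
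\theta'_t=\theta_t+\frac{e_t\otimes\Phi_t}{\|\Phi_t\|^2}.
$$

Then $\theta'_t\Phi_t=\Pi(o_t)=\zeta_t(g_t,1)$ and $\theta_{t+1}=\theta'_t+c_t\otimes\Phi_t$.

Projection onto a closed convex cone gives $\langle e_t,\Pi(o_t)\rangle=0$ and $\langle e_t,c\rangle\ge0$ for all $c\in\mathcal C$. Since $\theta^*\Phi_t\in\mathcal C$,

$$
\|\theta'_t\|^2=\|\theta_t\|^2-\frac{\|e_t\|^2}{\|\Phi_t\|^2},
\qquad \langle\theta^*,\theta'_t\rangle\ge\langle\theta^*,\theta_t\rangle.
$$

Next, $\langle c_t,(g_t,1)\rangle=0$. Also $\|c_t\|^2\le2\|r_t\|^2$, because $\|g_t\|\le1$. Therefore

$$
\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\|r_t\|^2,
$$

$$
\langle\theta^*,\theta_{t+1}\rangle\ge\langle\theta^*,\theta_t\rangle+Z(x_t)\langle r_t,f(x_t)-g_t\rangle.
$$

Sum both inequalities and apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 1

The inequality $\|\lambda(f)-\lambda(g)\|^2\le\Lambda\langle\lambda(f)-\lambda(g),f-g\rangle$ is the standard cocoercivity of a $\Lambda$-Lipschitz convex gradient. In particular, $\Delta_t\ge0$.

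Condition on the past and $x_t$. The $t$-th summand on the left of Lemma 1 has mean $Z(x_t)\Delta_t\ge\Delta_t$. The mean of $\|r_t\|^2$ is at most the conditional label variance plus $\Lambda\Delta_t$.

Put $S=\sum_t\mathbb E\Delta_t$. Jensen's inequality gives $S^2\le2R^2(V_T+\Lambda S)$. Solving this quadratic inequality proves the theorem. ∎

### A.3 Attention layers are ratios

**Lemma 2.** *Model (1) is an $R$-ratio with $R^2=2(Ne^{2B})^H$. The model of Corollary 3 is an $R$-ratio with $R^2=2(4e^{6B})^H$.*

*Proof.* Suppose a feature map $\phi$, with $0<\|\phi\|\le1$, writes head $h$ as

$$
\frac{A_h\phi(E_h)}{\langle u_h,\phi(E_h)\rangle},
\qquad \langle u_h,\phi(E_h)\rangle\ge1,\qquad \|A_h\|_F,\ \|u_h\|\le\rho.
$$

Take $\Phi=\bigotimes_h\phi(E_h)$. The product of the denominators is represented by $\bigotimes_hu_h$. The corresponding numerator is represented by

$$
\frac1H\sum_hu_1\otimes\cdots\otimes A_h\otimes\cdots\otimes u_H.
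$$

Each has norm at most $\rho^H$, so $R^2=2\rho^{2H}$ suffices.

For (1), take $\phi(E)=\mathbf 1_E/|E|$ and $u_h=(e^{s_{h,i}})_i$. Let $A_h$ have columns $e^{s_{h,i}}v_{h,i}$. Then $\rho=\sqrt N e^B$ works.

For continuous items, let $\phi(E)$ be the average over $\xi\in E$ of $(2^{-(j+1)/2}\xi^{\otimes j})_{j\ge0}$. The item kernel is $1/(2-\langle\xi,\xi'\rangle)$, as in Shalev-Shwartz, Shamir and Sridharan (2011). Use the weights $e^{B+\langle a_h,\xi\rangle}\ge1$. Expanding the exponential gives

$$
\|u_h\|\le e^B\sum_{j\ge0}\frac{2^{(j+1)/2}B^j}{j!},
\qquad
\|A_h\|_F\le e^B\sum_{j\ge0}\frac{2^{(j+2)/2}B^j}{j!}.
$$

Both are at most $2e^{3B}$. ∎

### A.4 Proofs of the corollaries

For independent examples, the expected risk of the random-round predictor equals the average expected online risk. In Corollaries 1 and 3 we have $V_T\le T$. The risk is thus at most $R\sqrt{2/T}+2R^2/T$, which is at most $\varepsilon$ when $T\ge8R^2/\varepsilon^2$. Apply Lemma 2.

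For Corollary 2, choose one uniform position in each sampled sequence. Use its prefix as the input and its one-hot token as the label, so that again $V_T\le T$. For the softmax link, $\Lambda\Delta_t$ is the sum of the two KL divergences between the true and predicted next-token laws. The chain rule gives

$$
\mathbb E\,\mathrm{KL}(P\|\hat P)\le m\big(\Lambda R\sqrt{2/T}+2\Lambda^2R^2/T\big).
$$

This is at most $\varepsilon$ when $T\ge8m^2\Lambda^2R^2/\varepsilon^2$. ∎

## Appendix B: Full Proof of Theorem 2

We turn a learner with the stated running time into a distinguisher. Newly defined letters are local to this appendix, and $n$ is sufficiently large.

**Parameters.** Set

$$
d=\lceil n^{1/8}\rceil,\quad \ell=\lceil n/d\rceil,\quad N=q^{2\ell},\quad b=\min\{B(N),(\ln N)^{1.1}\},
$$

$$
\gamma=\lceil d^{1/8}\rceil,\quad m=4\gamma^2d^2+1,\quad t=32d,\quad K=d+tm,
$$

$$
W=4K\gamma,\quad J=\lfloor b/(200\ln\gamma)\rfloor,\quad \mathcal A=\{0,\dots,2J\}.
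$$

Then $K=O(d^{13/4})$, $b=O(n^{0.97})$, $|\mathcal A|\le n$ and $N=e^{o(b)}$. Moreover,

$$
3K\le\gamma^{32},\qquad W^{2J}\le\gamma^{68J}\le e^{0.34b},\qquad 2^{O(K^2\log^2n)}=N^{o(1)}. \tag{4}
$$

The last relation follows from $K^2=O(n^{13/16})$ and $\ln N=\Omega(n^{7/8})$.

A *pattern* is an element $a\in\mathcal A^K$. Write $\operatorname{top}(a)=\max_ja_j$, and call $\lceil\operatorname{top}(a)/2\rceil$ its *stage*. Define the level values

$$
v(k)=(-1)^k\gamma^{-\lceil k/2\rceil}.
$$

For signed measures, $\psi\equiv\nu$ means that they give the same integral to every function of at most $d$ coordinates.

### B.1 Cancelling low-order correlations

**Lemma 3.** *There is an explicit signed measure $\varpi$ on $\{0,1\}^m\setminus\{0\}$ with $\varpi\equiv\delta_0$. Its negative part has mass at most $\gamma^{-2}$, and its positive part has mass at most $2$.*

*Proof.* Put $c=4\gamma^2\ge16$ and $k_i=1+ci^2$ for $0\le i\le d$. The Lagrange weights $p_i=\prod_{j\ne i}k_j/(k_j-k_i)$ satisfy $P(0)=\sum_ip_iP(k_i)$ for all polynomials of degree at most $d$.

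Spread mass $p_i$ uniformly over the strings of weight $k_i$. The average of a function of $d$ bits over strings of weight $k$ is a polynomial in $k$ of degree at most $d$. Hence $\varpi\equiv\delta_0$.

We have $p_0>0$. For $i\ge1$,

$$
|p_i|=\frac1{ci^2}\cdot\frac{2(d!)^2}{(d-i)!(d+i)!}
\prod_{\substack{1\le j\le d\\ j\ne i}}\Big(1+\frac1{cj^2}\Big)
\le\frac{2e^{\pi^2/(6c)}}{ci^2}.
$$

These bounds sum to at most $4/c=\gamma^{-2}$. Since $\sum_ip_i=1$, both mass bounds follow. ∎

**Lemma 4.** *Let $Q=16|\mathcal A|^K\gamma^{t+2}$. In time $N^{o(1)}$ one can compute signed measures $\psi\equiv\nu$ on $\mathcal A^K$ such that*

$$
\|\nu\|_1\le Q\gamma^{-J},\qquad 8\le\frac{\psi(a)}{v(\operatorname{top}a)}\le Q\quad\text{for every }a.
$$

*Proof.* We use two operations that preserve equivalence.

*Thinning.* Let $a_S$ be $a$ with the coordinates outside $S$ set to zero. Then

$$
\delta_a\equiv\sum_{|S|\le d}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\delta_{a_{S'}}.
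$$

Indeed, for a test function depending on a set $D$ of at most $d$ coordinates, the inner sum vanishes unless $S\subseteq D$. The remaining terms give its value at $a$ by Möbius inversion.

Thinning leaves at most $d$ nonzero coordinates and raises no level. It multiplies total mass by at most $(3K)^d\le\gamma^t$.

*Covering at stage $j$.* Consider an atom $w\delta_a$ of stage below $j$ with at least $m$ zero coordinates. Choose $k\in\{2j-1,2j\}$ with $(-1)^k=\operatorname{sign}w$. On its first $m$ zero coordinates, replace it by

$$
w\sum_u\varpi(u)\delta_{a+ku}.
$$

Every new pattern has top level $k$. The terms with $\varpi(u)>0$ have the sign of $v(k)$ and total mass at most $2|w|$. The other terms have total mass at most $\gamma^{-2}|w|$.

*The construction.* Fix a pattern $a^\circ$ of stage $j_0$. Start with a retained measure $v(\operatorname{top}a^\circ)\delta_{a^\circ}$ and a remainder equal to its negative. For $i=1,\dots,J-j_0$:

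1. If $i\equiv1\pmod t$, thin the remainder.
2. Cover the remainder at stage $j=j_0+i$.
3. Move the terms with $\varpi(u)>0$ into the retained measure.

Covering is always possible, because at most $d+(t-1)m=K-m$ coordinates are nonzero beforehand. The retained measure plus the remainder stays equivalent to zero.

By step $i$, thinning has contributed a factor at most $\gamma^{i+t}$. The remainder therefore has mass at most $\gamma^{-j_0}\gamma^{i+t}\gamma^{-2i}=\gamma^{t-j}$. The newly retained terms have mass at most $2\gamma^{t+2-j}$.

Let $\psi$ be eight times the sum of the retained measures over all $a^\circ$. Let $\nu$ be minus eight times the sum of the final remainders. All contributions to $\psi(a)$ have the same sign. The initial atom for $a^\circ=a$ gives the lower bound, and the mass estimates give both upper bounds. ∎

### B.2 Rank-induced weights

Define the PL average

$$
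F(a)=\frac{\sum_jW^{a_j}v(a_j)}{\sum_jW^{a_j}}.
$$

**Lemma 5.** *For $0<\kappa\le1$ and either link,*

$$
\frac14\le\frac{\lambda(\kappa F(a))}{\kappa\,v(\operatorname{top}a)}\le2.
$$

*Proof.* Suppose the top level $k$ occurs $h\ge1$ times. For $k'<k$, both $W^{k'-k}$ and $W^{k'-k}|v(k')/v(k)|$ are at most $1/(4K)$. Thus

$$
\frac35\le\frac{h-1/4}{h+1/4}\le\frac{F(a)}{v(k)}\le\frac{h+1/4}{h}\le\frac54.
$$

Finally, $|\kappa F(a)|\le1$, and $3/4\le\tanh(x)/x\le1$ for $0<|x|\le1$. ∎

### B.3 Encoding patterns

For $w\in\mathbb F_q^r$, put

$$
\omega(w)=\prod_{i=1}^r\frac{1+\beta\cos(2\pi w_i/q)}{1+\beta}.
$$

This function is even and nonnegative, equals $1$ at zero, and has mean $(1+\beta)^{-r}$. Choose $r=O(K\log n)$ so that $|\mathcal A|^{2K}(1+\beta)^{-r}\le1/(800Q)$. By (4), $q^{rK}=N^{o(1)}$.

Choose independent random maps $c_j:\mathcal A\to\mathbb F_q^r$. Write

$$
c(a)=(c_j(a_j))_{j\le K},\qquad C(a)=\sum_jc_j(a_j).
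$$

For $a\ne a'$, the difference $C(a)-C(a')$ is uniform. By Markov's inequality, with probability at least $0.99$,

$$
\sum_{a\ne a'}\omega(C(a)-C(a'))\le\frac1{8Q}. \tag{5}
$$

The distinguisher checks (5) and rejects if it fails. Condition (5) forces each $c_j$ to be injective, since a collision would contribute a term equal to $1$.

Define $\Psi$ on $(\mathbb F_q^r)^K$ by $\Psi(c(a))=\psi(a)$, with value zero elsewhere. Its Fourier coefficients are

$$
\widehat\Psi(\xi)=q^{-rK}\sum_a\psi(a)e^{-2\pi i\langle\xi,c(a)\rangle/q}.
$$

Call $\xi$ *high* if more than $d$ of its $K$ blocks are nonzero. For every other $\xi$, we may replace $\psi$ by $\nu$ in this formula. Consequently the high part

$$
\Psi_{\rm hi}(z)=\sum_{\xi\text{ high}}|\widehat\Psi(\xi)|\cos\!\big(2\pi\langle\xi,z\rangle/q+\arg\widehat\Psi(\xi)\big)
$$

satisfies

$$
\|\Psi-\Psi_{\rm hi}\|_\infty\le\|\nu\|_1\le Q\gamma e^{-b/200}=o(1). \tag{6}
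$$

Let $S=\sum_{\xi\text{ high}}|\widehat\Psi(\xi)|$ and $\kappa=\beta/S$. Since $\Psi(c(0))\ge8$, we have $7\le S\le\|\psi\|_1\le Q|\mathcal A|^K$. Hence $N^{-o(1)}\le\kappa\le1$.

By Lemmas 4 and 5,

$$
\mu(a):=\frac{\kappa\psi(a)}{\lambda(\kappa F(a))}\in[4,4Q]. \tag{7}
$$

**Lemma 6.** *There are numbers $x_a\in[0,8Q]$ such that*

$$
M(z)=1+\sum_ax_a\,\omega\Big(\sum_jz_j-C(a)\Big)
$$

*satisfies $M(c(a))=\mu(a)$ for every pattern $a$.*

*Proof.* The equations read $(I+\Omega)x=\mu-\mathbf1$, where $\|\Omega\|_{\infty\to\infty}\le1/(8Q)$ by (5). They have a unique solution, with $\|x\|_\infty\le8Q$. Each coordinate then satisfies $x_a\ge4-1-1>0$. ∎

### B.4 Generating examples from noisy equations

All densities below are relative to the uniform distribution.

View a noisy equation as an affine function $\varphi:\mathbb F_q^n\to\mathbb F_q$ with uniform linear part and independent value $\varphi(s)\sim\chi$. Given a phase $\alpha$, add to it a constant $e'$ drawn with probability $(1+\cos(2\pi e'/q+\alpha))/q$. Because $\chi$ is symmetric, the resulting affine function has density

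$$
1+\beta\cos(2\pi\varphi(s)/q+\alpha). \tag{8}
$$

Pad $s$ with zeros and regard it as a polynomial of degree below $d$ over $\mathbb F_{q^\ell}$. Evaluation at $K$ distinct points defines known linear maps $A_j:\mathbb F_q^n\to\mathbb F_q^\ell$. Any $d$ of them are jointly injective.

Let $G=(G_1,\dots,G_K)$ range over tuples of affine maps $\mathbb F_q^\ell\to\mathbb F_q^r$, and put

$$
z=z(G)=(G_j(A_js))_{j\le K}.
$$

If $G$ is uniform, so is $z$. We use the following fact twice: a uniform preimage, under a surjective linear map $\mathcal T$, of a sample with density $p$ has density $p\circ\mathcal T$.

**Sampler I.** For high $\xi$, the map $G\mapsto\sum_j\langle\xi_j,G_j\circ A_j\rangle$ is onto the affine functions on $\mathbb F_q^n$, by joint injectivity. A uniform preimage of a sample from (8) has density

$$
1+\beta\cos(2\pi\langle\xi,z\rangle/q+\alpha).
$$

**Sampler II.** The map $G\mapsto\sum_jG_j\circ A_j$ is onto the affine maps $\mathbb F_q^n\to\mathbb F_q^r$. Given a pattern $a$, stack $r$ independent samples from (8) with phase zero, add $C(a)$, and take a uniform preimage. Its density is

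$$
(1+\beta)^r\,\omega\Big(\sum_jz_j-C(a)\Big).
$$

Neither sampler needs to know $s$.

**The mixture.** Draw $y\in\{\pm1\}$ uniformly. Independently select one of the following branches, with probability proportional to its weight.

- With weight $1$, choose a high $\xi$ with probability $|\widehat\Psi(\xi)|/S$. Run Sampler I with phase $\arg\widehat\Psi(\xi)$, increased by $\pi$ if $y=-1$.
- For each $a$, with weight $x_a(1+\beta)^{-r}$, run Sampler II for $a$.

The total weight is $Y=N^{o(1)}$, and $(G,y)$ has density

$$
\frac{M(z)+y\kappa\Psi_{\rm hi}(z)}{Y}. \tag{9}
$$

Replace $\Psi_{\rm hi}$ by $\Psi$ in (9). By (7) and Lemma 6, the result is again a probability density. Its conditional label mean is $\lambda(\kappa F(a))$ when $z=c(a)$, and zero when $z$ encodes no pattern. By (6), it is within total variation distance $\|\nu\|_1$ of (9).

### B.5 The attention head

Use items $(j,u,k)\in[K]\times\mathbb F_q^\ell\times(\mathcal A\cup\{\bot\})$, padded with unused items to a total of $N$. Let $\tau_j$ invert $c_j$ on its image and equal $\bot$ elsewhere. The learner sees the awake set

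$$
E(G)=\{(j,u,\tau_j(G_j(u))):j\in[K],\ u\in\mathbb F_q^\ell\},
$$

which can be computed without $s$. Define a head $f$ by the following table.

| Item | Weight | Value |
|---|---|---|
| $(j,A_js,k)$, $k\in\mathcal A$ | $W^k$ | $\kappa v(k)$ |
| $(j,A_js,\bot)$ | $W^{2J}e^{b/4}$ | $0$ |
| all other items | $e^{-b/4}$ | $0$ |

By (4), the log-weights span at most $0.84b\le B(N)$. After a common shift, this is a head of range $B(N)$.

If $z=c(a)$, no item of the second row is awake, and $|f(E(G))-\kappa F(a)|\le Ne^{-b/4}$. Otherwise such an item is awake, and $|f(E(G))|\le Ke^{-b/4}$.

Both links are $1$-Lipschitz and vanish at zero. The generated pair $(E(G),y)$ is therefore within total variation distance

$$
Q\gamma e^{-b/200}+Ne^{-b/4}\le e^{-b/300} \tag{10}
$$

of a valid learning instance $\mathcal D$. In this instance, $G$ has density $M(z)/Y$ and the label mean is exactly $\lambda(f(E(G)))$.

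Under $\mathcal D$, the event $z=c(0)$ has probability at least $q^{-rK}/Y$. On this event $F=1$, so $\lambda(f)\ge\kappa/4$. Thus

$$
\mathbb E_{\mathcal D}\lambda(f)^2\ge\sigma:=\frac{\kappa^2}{16Yq^{rK}}=N^{-o(1)}. \tag{11}
$$

### B.6 The distinguisher

Run the supposed learner on generated examples, enforcing its time limit $e^{b/400}$. Clip its hypothesis $h$ to $[-1,1]$. Accept if the average of $yh(E)$ over $N$ fresh examples is at least $\sigma/2$.

Suppose the input consists of noisy equations. By (10), the joint law of all the examples used is $o(1)$-close to that of independent draws from $\mathcal D$. When the learner succeeds, (11) and Cauchy–Schwarz give

$$
\mathbb E_{\mathcal D}[yh]\ge\mathbb E_{\mathcal D}\lambda(f)^2-N^{-1/2}\ge0.9\sigma.
$$

By Hoeffding's inequality, the acceptance probability is at least $0.99\cdot\frac23-o(1)$.

If the input consists of uniform pairs, both samplers return uniform $G$, independently of $y$. The acceptance probability is then $o(1)$.

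Preprocessing takes time $\mathrm{poly}(N)$. Computing the real quantities to $\mathrm{poly}(n)$ bits changes each example's law by at most $2^{-n}$, which does not affect the argument. The total time is $\mathrm{poly}(N)e^{b/400}=2^{O(n^{0.97})}$, contradicting Assumption 1. ∎

## Appendix C: Full Proof of Theorem 3

Suppose a learner runs in time $(N/\varepsilon)^C$. Take $k$ and $\eta$ from Assumption 2 for the exponent $3C+6$.

**Construction.** Use the $2n$ literals and one dummy item, so $N=2n+1$. Every head sees the $k$ literals of a sample and the dummy. True literals have weight $2$, false literals have weight $1$, and all literals have value zero.

For large $n$ we have $H\ge k+1$. In head $h\in\{0,\dots,k\}$, give the dummy weight $w_h=1+h/k$ and value $v_h$. All other heads have zero values. If $j$ of the literals are true, head $h$ outputs

$$
\frac{v_hw_h}{k+j+w_h}.
$$

The Cauchy matrix $(1/(k+j+w_h))_{0\le j,h\le k}$ is invertible. Hence there are values $v_h\in[-1,1]$ and a constant $\kappa_0\in(0,1-2\eta]$ for which

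$$
f=\kappa(-1)^j,\qquad \kappa=\kappa_0/H.
$$

Keep each noisy parity label with probability $\kappa/(1-2\eta)$, and otherwise replace it by a uniform sign. The conditional label mean is then exactly $f$.

**Conclusion.** Learn with $\varepsilon=\kappa^2/4$. A successful clipped hypothesis has label correlation at least $\kappa^2/2$. On uniformly labeled tuples, every hypothesis has correlation zero. Since $H\le N$, a further $n^5$ examples distinguish these cases with probability $1-o(1)$.

The test runs in polynomial time, uses at most $n^{3C+6}$ examples, and has advantage at least $2/3-o(1)$. This contradicts Assumption 2. ∎
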